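\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,boxed,lined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Proj}{\mathrm{Proj}_{\mathcal{X}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Error of Differentially Private\\ Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ nodes of a graph, each holding $n$ records, that minimize a strongly convex empirical risk in dimension $p$ while an adversary reads every message. The messages must be $(\epsilon,\delta)$-differentially private. We prove a lower bound on the mean-squared error that holds for arbitrary interactive protocols, for all $N,n,p$, all $0<\epsilon\le p$ and all $0\le\delta\le 1/2$. For $\delta\le\epsilon\le 1$ and unit Lipschitz and strong convexity constants, it has the order
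\[
\min\Big\{1,\ \frac{1}{Nn\delta},\ \frac{p\,\min\{p,\ 1+n\epsilon,\ \log(e+\epsilon/\delta)\}}{Nn^2\epsilon^2}\Big\}.
\]
We give two decentralized algorithms that together attain the bound up to an absolute constant, unless the dimension is small and the condition number $\kappa$ exceeds $N$. In that case they attain it up to a factor of order $\sqrt{\kappa/N}$. For distributed mean estimation there is no exception. For general $N$ and $n$, the earlier bounds were apart by logarithmic factors when $\delta$ is polynomially small, and by polynomial factors when $\delta=0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When several institutions fit a common model, the messages they exchange can expose the people whose records they hold. Differential privacy (DP) \cite{DR14} limits this exposure at some cost in accuracy. This paper asks how large that cost has to be when $N$ nodes minimize the average of their local risks and no communication link is secret.

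Showkatbakhsh, Karakus and Diggavi \cite{SKD19} studied this question for $G$-Lipschitz, smooth and $\mu$-strongly convex local functions on a subset of $\mathbb{R}^p$. Their main theorem states that $T$ steps of noisy distributed gradient descent are $(\epsilon,\delta)$-DP and have mean-squared error
\begin{align}
O\Big(\frac{G^2}{\mu^2}\cdot\frac{p\,(\epsilon+\log(2/\delta))}{\epsilon^2}\Big)+O(T^{-1/4}). \label{eq:skd}
\end{align}
Later work on federated learning, reviewed below, divides the first term by $Nn^2$ up to logarithms when each node has $n$ records. The accompanying lower bounds do not capture the dependence on $\delta$, and they restrict either the interaction or the notion of privacy. Our contributions are the following.

\begin{itemize}
\item We prove that every $(\epsilon,\delta)$-DP protocol has error at least of order $(G/\mu)^2\min\{1,V/N\}$, where $V$ is the minimum of four explicit terms (Theorem \ref{thm:lower}). The interaction is unrestricted and no logarithm is lost. This is our main result.
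\item We show that a consensus algorithm with one averaging step per iteration attains three of the four terms. Its transient is $O(1/T)$ for smooth losses and $O(1/\sqrt T)$ otherwise (Theorems \ref{thm:dp} and \ref{thm:conv}).
\item We attain the fourth term with pure privacy and linear convergence, up to a factor $\lceil\sqrt{\kappa/N}\rceil$, where $\kappa$ is the condition number (Theorem \ref{thm:prox}). Apart from this factor, the minimax error is determined up to absolute constants (Corollary \ref{cor:minimax}).
\end{itemize}

\noindent\textbf{Related work.} Private consensus optimization goes back to \cite{HMV15}. The closest results to ours are those of Lowy and Razaviyayn \cite{LR23}, extended in \cite{GLZW24}. For strongly convex losses, the privacy term in \cite{LR23} is $\widetilde O(p\log(1/\delta)/(Nn^2\epsilon^2))$. The lower bound there is $\widetilde\Omega(p/(Nn^2\epsilon^2))$, for $\delta=o(1/(nN))$ and for sequentially interactive or compositional protocols. Lower bounds based on Fisher information appear in \cite{CCV24,APP26}. Cai and Li \cite{CL26} recently allowed arbitrary interaction, for population parameters under zero-concentrated DP. That notion does not cover $(\epsilon,\delta)$-DP with $\delta>0$. For pure DP their privacy term, rescaled to records of unit norm, is again $p/(Nn^2\epsilon^2)$. Our bound for the empirical problem is larger by the factor $\min\{p,1+n\epsilon\}$.

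Sharp rates were known at the two ends of the model. For $n=1$, which is local DP, see \cite{DJW18,DR19}. For $N=1$, which is central DP, see \cite{BST14} for $\delta=0$ and \cite{SU16} for $2^{-\Omega(n)}\le\delta\le n^{-1-\Omega(1)}$.

Our algorithms are built from known parts. The first is distributed dual averaging \cite{DAW12}, of which private versions with randomly activated nodes appear in \cite{LJS23}. It uses Gaussian noise, the folklore mechanism that reveals a $\delta$ fraction of the records \cite{KU20}, or a variant of the half-space randomizer of \cite{DJW18}. The second is Point-SAGA \cite{Def16}, analyzed as in \cite{CR24}, applied to Robinson's normal map \cite{Rob92} with the noise of \cite{CMS11}. The lower bound uses conditional independence given a transcript \cite{MMP10,CL26}, the van Trees argument \cite{GL95}, the resampling step of tracing attacks \cite{DSSUV15}, and replication of records \cite{BST14,SU16}. Its new ingredient is a prior in which records come in correlated groups. The score can then be written both as a sum over groups and as a sum over records, and we apply privacy to both sums at once.

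\noindent\textbf{Paper organization.} Section \ref{sec:background} describes the model and the algorithms. Section \ref{sec:main} states the results and Section \ref{sec:analysis} proves them, with the lemmas proved in the Appendix. Section \ref{sec:mean} specializes them to mean estimation, and Section \ref{sec:conclusion} lists what remains open.

\section{Background and Problem Formulation}
\label{sec:background}

We recall the facts about privacy that we need, fix the model, and then describe the algorithms.

\subsection{Differential Privacy}

Two databases are neighbors if one is obtained from the other by replacing a single record.

\begin{definition}[$(\epsilon,\delta)$-differential privacy]
A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if $\PP[\mathcal M(D)\in A]\le e^\epsilon\,\PP[\mathcal M(D')\in A]+\delta$ for all neighbors $D,D'$ and all measurable $A$. The case $\delta=0$ is called pure.
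\end{definition}

Iterating the definition gives \emph{group privacy}: databases that differ in at most $r$ records satisfy the same inequality with parameters $(r\epsilon,\delta_r)$, where
\begin{align}
\delta_r:=r\,e^{(r-1)\epsilon}\,\delta. \label{eq:group}
\end{align}
A vector-valued query has \emph{sensitivity} $\Delta$ if its values on neighbors are within Euclidean distance $\Delta$. By the triangle inequality, adding noise with density proportional to $\exp(-\epsilon\|\zeta\|/\Delta)$ makes such a query $(\epsilon,0)$-DP. Pure privacy parameters add under adaptive composition \cite{DR14}. For Gaussian noise we use the following result.

\begin{proposition}[See \cite{BW18,DRS22}]
\label{prop:gauss}
Suppose that $T$ adaptively chosen queries of sensitivity $\Delta$ are each answered with independent $\mathcal N(0,s^2I)$ noise, and let $\nu=\sqrt T\Delta/s$. For every $\epsilon>0$ the answers are $(\epsilon,h(\nu))$-DP, where
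$h(\nu)=\Phi(\nu/2-\epsilon/\nu)-e^\epsilon\Phi(-\nu/2-\epsilon/\nu)$
and $\Phi$ is the standard normal distribution function.
\end{proposition}

\subsection{Problem Formulation}

Node $i\in[N]$ holds records $d_{i1},\dots,d_{in}$, which are arbitrary. The nodes seek
\[
x^*=\arg\min_{x\in\X}f(x),\qquad f=\frac1N\sum_{i\in[N]}f_i,\qquad f_i(x)=\frac1n\sum_{j\in[n]}\ell(x;d_{ij}).
\]

\begin{assumption}[Domain]
\label{as:domain}
The set $\X\subset\mathbb R^p$ is compact and convex, and a point $x_0\in\X$ is public.
\end{assumption}

\begin{assumption}[Strong convexity and bounded gradient]
\label{as:loss}
Each $\ell(\cdot;d)$ is differentiable and $\mu$-strongly convex on an open convex set containing $\X$, and $\|\nabla\ell(x;d)\|\le G$ for $x\in\X$.
\end{assumption}

\begin{assumption}[Weight matrix]
\label{as:W}
The communication graph is connected and undirected. The matrix $W=[w_{ij}]$ is doubly stochastic, $w_{ij}=0$ unless $i=j$ or $i,j$ are adjacent, and $\beta:=\|W-\frac1N\one\one^\top\|<1$.
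\end{assumption}

These three assumptions are in force throughout. They imply that $\X$ has diameter at most $2G/\mu$. The next one is used only where stated.

\begin{assumption}[Smoothness]
\label{as:smooth}
On the same open set, each $\nabla\ell(\cdot;d)$ is $L$-Lipschitz. We write $\kappa=L/\mu$, and $\kappa=\infty$ when smoothness is not assumed.
\end{assumption}

The bound \eqref{eq:skd} allows a neighboring database to change a whole local function. It therefore corresponds to $n=1$, with $f_i$ as the record.

\noindent\textbf{Adversary model.} A \emph{protocol} uses a public random string and independent private random strings, one for each node. It exchanges any finite number of messages. The \emph{transcript} $Z$ consists of the public string and all messages. The sender of each message is determined by the preceding transcript. Its content is a measurable function of that transcript and of the sender's records and private string. All spaces are standard Borel. The output is a function of $Z$, and the protocol is $(\epsilon,\delta)$-DP if $Z$ is. This is the computationally unbounded eavesdropper of \cite{SKD19}.

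\subsection{Overview of the algorithms}

Put $\lambda=\epsilon+\log(e+\epsilon/\delta)$ and
\begin{align}
V_1=\frac{p\lambda}{n^2\max\{\epsilon,\delta\}^2},\qquad
V_2=\frac1{n\delta},\qquad
V_3=\frac{p(1+n\epsilon)}{n^2\epsilon^2},\qquad
V_4=\frac{p^2}{n^2\epsilon^2},\qquad
V=\min_{1\le l\le4}V_l. \label{eq:V}
\end{align}
If $\delta=0$, then $\lambda=V_1=V_2=\infty$. A node may consult its data a random number of times. To divide a fixed budget among these occasions we use, for $M\ge1$, the fractions
\begin{align}
\tau_M(j)=\frac{M}{(M+j)(M+j+1)},\qquad \sum_{j\ge0}\tau_M(j)=1. \label{eq:tau}
\end{align}

\noindent\textbf{Consensus algorithm.} In round $t$ of Algorithm \ref{alg:cons}, node $i$ forms a private estimate $g_i(t)$ of $\nabla f_i(x)$ at $x=x_i(t)$. All nodes use the same one of the following three oracles, with fresh independent randomness.

\emph{Oracle 1} (for $\delta>0$). Return $\nabla f_i(x)+\mathcal N\big(0,(8TG^2V_1/p)I\big)$.

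\emph{Oracle 2} (for $\delta>0$ and $T\ge n\delta$). With probability $n\delta/T$, return $\frac{T}{n\delta}\nabla\ell(x;d_{ij})$ for a uniform $j\in[n]$. Otherwise return $0$.

\emph{Oracle 3} (for $T\ge M:=1+n\epsilon$). The node is active with probability $M/T$, and returns $0$ if it is not. An active node draws $\omega\sim\mathcal N(0,I)$ and returns
\begin{align}
\frac TM\sqrt{\frac\pi2}\,\Big(\zeta+\frac1n\sum_{j\in[n]}\|\nabla\ell(x;d_{ij})\|\,\sign\langle\omega,\nabla\ell(x;d_{ij})\rangle\Big)\,\omega. \label{eq:oracle3}
\end{align}
Here $\zeta$ is a Laplace variable of scale $2G/(n\epsilon\,\tau_M(J))$, and $J$ is the number of earlier rounds in which the node was active.

\begin{algorithm}[htbp]
Set $z_i(1)=x_i(1)=x_0$ and $\eta_t=3/(t+2)$\;
\For{$t=1,\dots,T$}{
Obtain $g_i(t)$ from the oracle at $x_i(t)$\;
Send $y_i(t)=(1-\eta_t)z_i(t)+\eta_t\big(x_i(t)-g_i(t)/\mu\big)$ to the neighbors\;
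Set $z_i(t+1)=\sum_jw_{ij}y_j(t)$ and $x_i(t+1)=\Proj z_i(t+1)$\;
}
\caption{Private consensus at node $i$.}
\label{alg:cons}
\end{algorithm}

\noindent\textbf{Proximal algorithm.} The term $V_4$ matters when $n\epsilon>p$. Each node should then release a few accurate vectors. Under Assumption \ref{as:smooth}, let
\[
K=\big\lceil\sqrt{\kappa/N}\,\big\rceil,\qquad \bar L=\mu NK^2\ge L,\qquad \gamma=\frac1{\mu NK},\qquad
F_i(y)=\nabla f_i(\Proj y)+\bar L\,(y-\Proj y).
\]
In Algorithm \ref{alg:prox} every node keeps a copy of the public state $(y,h_1,\dots,h_N)$. Each step floods one vector through the graph, which takes at most as many rounds as the diameter.

\begin{algorithm}[htbp]
Set $y=x_0$ and $h_1=\dots=h_N=0$\;
\For{epochs $s=S,S-1,\dots,1$}{
\For{$4NK$ steps}{
Draw a public uniform $i\in[N]$, and let $J$ count its earlier draws in this epoch\;
Set $z=y+\gamma(h_i-\bar h)$ and $\epsilon'=2^{-s}\epsilon\,\tau_{4K}(J)$\;
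Node $i$ solves $\tilde y+\gamma F_i(\tilde y)=z$ and draws $\zeta\in\mathbb R^p$ with density $\propto\exp(-n\epsilon'\|\zeta\|/(2G))$\;
Node $i$ floods the new value $h_i=F_i(\tilde y)+\zeta$, and all nodes set $y=z-\gamma h_i$\;
}}
Output $\Proj y$\;
\caption{Private proximal iteration.}
\label{alg:prox}
\end{algorithm}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, and $\Proj$ for the Euclidean projection onto $\X$. A bar over a node variable denotes its average over the nodes. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

\section{Main results}
\label{sec:main}

We state the privacy guarantee first, then the convergence bounds, and finally the lower bound.

\begin{theorem}
\label{thm:dp}
Let $\epsilon>0$ and $0\le\delta<1$. Algorithm \ref{alg:cons} is $(\epsilon,\delta)$-DP with each oracle, and $(\epsilon,0)$-DP with Oracle 3. Given the past, the errors $e_i(t)=g_i(t)-\nabla f_i(x_i(t))$ have mean zero and are independent across nodes. Moreover $\E\|e_i(t)\|^2\le TG^2\sigma^2$, where $\sigma^2$ equals $8V_1$, $V_2$ and $1100V_3$ for Oracles 1, 2 and 3, respectively.
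\end{theorem}

Let $\hat x(t)=\Proj\bar z(t)$. Let $\tilde x$ be the average of $\hat x(1),\dots,\hat x(T)$ with weights proportional to $t(t+1)$.

\begin{theorem}
\label{thm:conv}
With $\sigma$ as in Theorem \ref{thm:dp}, put $\rho=\frac{3}{(1-\beta)T}+\frac{\sigma}{\sqrt{(1-\beta)T}}$. Algorithm \ref{alg:cons} satisfies
\begin{align}
\E\|\hat x(T+1)-x^*\|^2+\frac2\mu\,\E[f(\tilde x)-f(x^*)]
\le\frac{G^2}{\mu^2}\Big(\frac{5\sigma^2}N+\frac{41}T+\min\{18\rho,\ 27\kappa\rho^2\}\Big), \label{eq:conv}
\end{align}
and the local estimates satisfy $\frac1N\sum_i\E\|x_i(T+1)-\hat x(T+1)\|^2\le9\rho^2G^2/\mu^2$.
\end{theorem}

\begin{remark}
In the setting of \eqref{eq:skd}, Oracle 3 gives the error $O\big(G^2p(1+\epsilon)/(\mu^2N\epsilon^2)\big)+O(1/T)$ with $\delta=0$. The limiting error is divided by $N$, the factor $\log(2/\delta)$ disappears, and $T^{-1/4}$ becomes $T^{-1}$. The graph affects only the transient.
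\end{remark}

\begin{theorem}
\label{thm:prox}
Under Assumption \ref{as:smooth}, Algorithm \ref{alg:prox} is $(\epsilon,0)$-DP, and its output satisfies
\[
\E\|\Proj y-x^*\|^2\le\frac{G^2}{\mu^2}\Big(20e^{-2S}+C\,\frac{KV_4}N\Big).
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $N,n,p\ge1$, $0<\epsilon\le p$ and $0\le\delta\le1/2$. Let $\X$ be the centered ball of radius $R=G/(2\mu)$, and let $\ell(x;d)=\frac\mu2\|x-Rd\|^2$ for records $d$ in the unit ball of $\mathbb R^p$. For every $(\epsilon,\delta)$-DP protocol with output $\hat x$ there is a database on which
\[
\E\|\hat x-x^*\|^2\ge c\,\frac{G^2}{\mu^2}\min\Big\{1,\frac VN\Big\}.
\]
\end{theorem}

Define the minimax error $\mathcal R=\sup_{\X,\ell}\inf\sup_D\E\|\hat x-x^*\|^2$. The outer supremum is over problems with the given $p,G,\mu,\kappa$, and the infimum is over $(\epsilon,\delta)$-DP protocols.

\begin{corollary}
\label{cor:minimax}
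For $0<\epsilon\le p$ and $0\le\delta\le1/2$, on every connected graph,
\[
\min\Big\{1,\frac VN\Big\}\ \lesssim\ \frac{\mu^2}{G^2}\,\mathcal R\ \lesssim\ \min\Big\{1,\frac{\min\{V_1,V_2,V_3,KV_4\}}N\Big\}.
\]
In particular, $\mathcal R\asymp(G/\mu)^2\min\{1,V/N\}$ if $\kappa\le N$. The same holds for every $\kappa\le\infty$ if $p\ge\min\{n\epsilon,\lambda\}$.
\end{corollary}

\begin{proof}
The loss in Theorem \ref{thm:lower} satisfies Assumptions \ref{as:loss} and \ref{as:smooth} for every $L\ge\mu$, which gives the lower bound. For the upper bound, either output $x_0$, or take $T$ or $S$ large in Theorem \ref{thm:conv} or \ref{thm:prox}. Finally, $K=1$ if $\kappa\le N$, while $V_3\le2V_4$ if $n\epsilon\le p$ and $V_1\le V_4$ if $\lambda\le p$.
\end{proof}

\begin{remark}
Since $f(\hat x)-f(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$, Theorems \ref{thm:conv} and \ref{thm:lower} also determine the optimal excess empirical risk when $p\ge\min\{n\epsilon,\lambda\}$. It has the order $(G^2/\mu)\min\{1,V/N\}$.
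\end{remark}

\section{Privacy and Convergence Analysis}
\label{sec:analysis}

We prove the four theorems in order. The proofs of all lemmas are in the Appendix.

\subsection{Proof of Theorem \ref{thm:dp}}

\begin{lemma}
\label{lem:budget}
If $M\ge1$ and $J$ is binomial with mean at most $M$, then $\E\,\tau_M(J)^{-2}\le87M^2$.
\end{lemma}

The messages are functions of the oracle answers, and each query point is a function of earlier answers. It therefore suffices to show that the sequence of all answers is private. Given the earlier answers, only the node that holds the replaced record behaves differently on two neighbors. The independence across nodes holds by construction.

\emph{Oracle 1.} The mean and the variance are immediate. The sensitivity is $2G/n$, so Proposition \ref{prop:gauss} applies with $\nu=\max\{\epsilon,\delta\}/\sqrt{2\lambda}\le\max\{\epsilon,\delta\}$. Differentiating $h$ shows that $h(\nu)=\int_0^\nu\Phi'(\epsilon/s-s/2)\,ds$. If $\delta\ge\epsilon$, then $h(\nu)\le\nu\le\delta$. If $\delta<\epsilon$, the integrand is at most
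$\exp(\epsilon/2-\epsilon^2/(2\nu^2))=e^{\epsilon/2-\lambda}\le\delta/\epsilon$,
and again $h(\nu)\le\delta$.

\emph{Oracle 2.} The answer is unbiased and has second moment at most $TG^2/(n\delta)$. Run the algorithm on two neighbors with the same randomness. The runs agree unless the replaced record is drawn, which has probability at most $T\cdot\frac{n\delta}T\cdot\frac1n=\delta$.

\emph{Oracle 3.} Unbiasedness follows from $\E[\|a\|\,\sign\langle\omega,a\rangle\,\omega]=\sqrt{2/\pi}\,a$ for $a\in\mathbb R^p$. The average over $j$ in \eqref{eq:oracle3} lies in $[-G,G]$. By Lemma \ref{lem:budget} and $M\ge n\epsilon$,
\[
\E\|g_i(t)\|^2\le\frac TM\cdot\frac{\pi p}2\Big(G^2+\frac{8G^2\cdot87M^2}{n^2\epsilon^2}\Big)\le\frac{697\pi}2\,TG^2V_3\le1100\,TG^2V_3.
\]
For privacy, condition on all activations and all directions $\omega$, whose law does not depend on the data. The average in \eqref{eq:oracle3} has sensitivity $2G/n$. The successive releases of a node are thus pure DP with parameters $\epsilon\tau_M(0),\epsilon\tau_M(1),\dots$, and these sum to at most $\epsilon$ by \eqref{eq:tau}. \hfill$\square$

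\subsection{Proof of Theorem \ref{thm:conv}}

We first bound the disagreement between the nodes and then follow their average. Put $a_t=t(t+1)$ and $A_t=\sum_{s\le t}a_s=t(t+1)(t+2)/3$, so that $\eta_t=a_t/A_t$.

\begin{lemma}
\label{lem:cons}
For $1\le t\le T+1$,
\[
\frac1N\sum_i\E\|x_i(t)-\hat x(t)\|^2\le\Big(\frac{3T\rho}{t+1}\cdot\frac G\mu\Big)^2.
\]
\end{lemma}

The case $t=T+1$ gives the second claim of the theorem. For the first, define
\[
\phi_t(x)=\frac1N\sum_i\Big(\langle g_i(t),x-x_i(t)\rangle+\frac\mu2\|x-x_i(t)\|^2\Big),\qquad\Psi_t=\sum_{s\le t}a_s\phi_s.
\]
Since $W$ is doubly stochastic, $A_t\bar z(t+1)=\sum_{s\le t}a_s(\bar x(s)-\bar g(s)/\mu)$. Hence $\Psi_t(x)$ equals $\frac{\mu A_t}2\|x-\bar z(t+1)\|^2$ plus a constant, and
\begin{align}
\Psi_t(x)\ge\Psi_t(\hat x(t+1))+\frac{\mu A_t}2\|x-\hat x(t+1)\|^2\qquad(x\in\X). \label{eq:growth}
\end{align}
This also holds for $t=0$, with $\Psi_0=0$ and $A_0=0$. Let $\Delta_t=\hat x(t+1)-\hat x(t)$ and $r_t=\nabla\phi_t(\hat x(t))$. Apply \eqref{eq:growth} to $\Psi_{t-1}$ and expand the quadratic $\phi_t$ to get
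\[
\Psi_t(\hat x(t+1))-\Psi_{t-1}(\hat x(t))-a_t\phi_t(\hat x(t))
\ge a_t\langle r_t,\Delta_t\rangle+\frac{\mu A_t}2\|\Delta_t\|^2
\ge-\frac{a_t^2\|r_t\|^2}{2\mu A_t}\ge-\frac{3t}{2\mu}\|r_t\|^2.
\]
Summing over $t$ and using \eqref{eq:growth} with $t=T$ and $x=x^*$, we obtain
\begin{align}
\frac{\mu A_T}2\|\hat x(T+1)-x^*\|^2\le\sum_{t\le T}a_t\big(\phi_t(x^*)-\phi_t(\hat x(t))\big)+\frac3{2\mu}\sum_{t\le T}t\,\|r_t\|^2. \label{eq:master}
\end{align}

The vector $r_t=\bar g(t)+\mu(\hat x(t)-\bar x(t))$ is the sum of $\bar e(t)$ and a vector of norm at most $3G$ that is determined by the past. Theorem \ref{thm:dp} gives $\E\|r_t\|^2\le G^2(9+T\sigma^2/N)$. By unbiasedness and strong convexity,
\[
\E[\phi_t(x^*)-\phi_t(\hat x(t))]\le\E[f(x^*)-f(\hat x(t))]+B_t,
\]
where
\[
B_t=\frac1N\sum_i\E\big[f_i(\hat x(t))-f_i(x_i(t))-\langle\nabla f_i(x_i(t)),\hat x(t)-x_i(t)\rangle\big].
\]
The expression in brackets is at most $2G\|\hat x(t)-x_i(t)\|$. Under Assumption \ref{as:smooth} it is also at most $\frac L2\|\hat x(t)-x_i(t)\|^2$. Lemma \ref{lem:cons} then yields
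\[
\sum_{t\le T}a_tB_t\le\frac{G^2}\mu\min\Big\{3T^2(T+1)\rho,\ \frac92\kappa T^3\rho^2\Big\}.
\]
Take expectations in \eqref{eq:master}, use $\sum_ta_tf(\hat x(t))\ge A_Tf(\tilde x)$, and divide by $\mu A_T/2$. The last sum in \eqref{eq:master} contributes at most $\frac{9}{2(T+2)}(9+T\sigma^2/N)\,G^2/\mu^2$, and \eqref{eq:conv} follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:prox}}

\begin{lemma}
\label{lem:normal}
For all $y,y'\in\mathbb R^p$,
\begin{align}
2\langle F_i(y)-F_i(y'),y-y'\rangle\ge\mu\|y-y'\|^2+\bar L^{-1}\|F_i(y)-F_i(y')\|^2. \label{eq:coco}
\end{align}
For each $z$ the equation $\tilde y+\gamma F_i(\tilde y)=z$ has a unique solution, and the query $F_i(\tilde y)$ has sensitivity $2G/n$.
\end{lemma}

Given the public draws, each release is $(\epsilon',0)$-DP by Lemma \ref{lem:normal}. By \eqref{eq:tau}, a node spends at most $2^{-s}\epsilon$ in epoch $s$. The algorithm is therefore $(\epsilon,0)$-DP.

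Let $y^*=x^*-\nabla f(x^*)/\bar L$. The optimality of $x^*$ gives $\Proj y^*=x^*$. So the vectors $h_i^*:=F_i(y^*)=\nabla f_i(x^*)-\nabla f(x^*)$ sum to zero, and $\sum_i\|h_i^*\|^2\le NG^2$. Following \cite{CR24}, set
\[
H=\sum_i\|h_i-h_i^*\|^2,\qquad\Lambda=(1+\gamma\mu)\|y-y^*\|^2+\gamma^2(1+1/K)H.
\]
Since $\gamma\mu=1/(NK)\le1$ and $\|x_0-y^*\|\le3G/\mu$, initially $\Lambda\le20G^2/\mu^2$.

In a step that draws node $i$,
\[
y-y^*+\gamma(h_i-h_i^*-\bar h)=(\tilde y-y^*)+\gamma(F_i(\tilde y)-h_i^*).
\]
The vectors $h_i-h_i^*$ have average $\bar h$. Hence the squared norm of the left side, averaged over $i$, is at most $\|y-y^*\|^2+\gamma^2H/N$. By \eqref{eq:coco} and $\gamma\bar L=K$, the squared norm of the right side is at least
\[
(1+\gamma\mu)\|\tilde y-y^*\|^2+\gamma^2(1+1/K)\|F_i(\tilde y)-h_i^*\|^2.
\]
The step replaces $y$ by $\tilde y-\gamma\zeta$ and $h_i$ by $F_i(\tilde y)+\zeta$, where $\zeta$ has mean zero given $i$ and the past. The terms of $H$ that are not replaced have expected sum $(1-1/N)H$. The new value $\Lambda^+$ thus satisfies
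\begin{align*}
\E\Lambda^+&\le\E\|y-y^*\|^2+\gamma^2\Big(1+\frac1K-\frac1{NK}\Big)\E H+4\gamma^2\E\|\zeta\|^2\\
&\le\Big(1-\frac1{2NK}\Big)\E\Lambda+4\gamma^2\E\|\zeta\|^2.
\end{align*}
Given $\epsilon'$, the norm $\|\zeta\|$ has a Gamma law with second moment $p(p+1)(2G/(n\epsilon'))^2$. The count $J$ is binomial with mean at most $4K$, so Lemma \ref{lem:budget} gives $\E\|\zeta\|^2\lesssim4^sK^2G^2V_4$. Over the $4NK$ steps of epoch $s$, the value of $\E\Lambda$ is therefore multiplied by at most $e^{-2}$ and increased by at most $C4^sKV_4G^2/(N\mu^2)$. Epoch $s$ is followed by $s-1$ further epochs, and $\sum_{s\ge1}4^se^{-2(s-1)}<\infty$. The theorem follows from $\|\Proj y-x^*\|^2\le\|y-y^*\|^2\le\Lambda$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

For this loss $x^*=R\bar d$, where $\bar d$ is the mean of all $Nn$ records. Fix $N$ and $p$. Let $\Err(n,\epsilon,\delta)$ be the infimum, over $(\epsilon,\delta)$-DP protocols, of the worst-case mean-squared error in estimating $\bar d$. It is nonincreasing in $\epsilon$ and in $\delta$. We must show that
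\begin{align}
\Err(n,\epsilon,\delta)\gtrsim\min\{1,V/N\}. \label{eq:goal}
\end{align}
We begin with a standard reduction and a crude bound.

\begin{lemma}
\label{lem:rep}
If $r,m$ are positive integers with $rm\le n$, then $\Err(n,\epsilon,\delta)\ge(rm/n)^2\,\Err(m,r\epsilon,\delta_r)$.
\end{lemma}

\begin{lemma}
\label{lem:recon}
If $m\max\{1,\epsilon\}\le p$ and $\delta\le1/2$, then $\Err(m,\epsilon,\delta)\gtrsim1/(Nm)$.
\end{lemma}

The main bound uses the following prior. Each node has $m=bk$ records, arranged in $b$ groups of size $k$. Let $\theta$, $u_{ia}$ and $\xi_{iaj}$, for $i\in[N]$, $a\in[b]$ and $j\in[k]$, be independent standard Gaussian vectors in $\mathbb R^p$. With signs taken coordinatewise, put
\begin{align}
X_{iaj}=\theta+u_{ia}+\xi_{iaj},\qquad d_{iaj}=\frac{\sign(X_{iaj})}{\sqrt p},\qquad
v_i=\E\Big[\sum_{a\in[b]}u_{ia}\,\Big|\,Z,\theta\Big]. \label{eq:prior}
\end{align}
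The vector $v_i$ is the contribution of node $i$ to the score of the transcript with respect to $\theta$.

\begin{lemma}
\label{lem:vt}
Suppose that, under \eqref{eq:prior}, every $(\epsilon,\delta)$-DP protocol has $\E\|v_i\|^2\le\mathcal I$ for all $i$. Then
\[
\Err(m,\epsilon,\delta)+\frac1{Nb}\ge\frac p{3\pi(p+N\mathcal I)}.
\]
\end{lemma}

\begin{lemma}
\label{lem:info}
Under \eqref{eq:prior}, every $(\epsilon,\delta)$-DP protocol satisfies the following.
\begin{enumerate}
\item[(a)] If $\epsilon\ge1$ and $e^{4(k-1)\epsilon}\delta\le1$, then $\delta_k\le k^{-2}$ and $\E\|v_i\|^2\lesssim m^2\epsilon/k+m\delta p$.
\item[(b)] If $\epsilon\le1$ and $m=1$, then $\E\|v_i\|^2\lesssim\epsilon^2+\delta p$.
\end{enumerate}
\end{lemma}

Part (a) is the central estimate. Grouping gains the factor $1/k$ in the first term, while the second term keeps the original $\delta$. Group privacy alone would multiply $\delta$ by about $e^{k\epsilon}$. We now prove \eqref{eq:goal} in three cases.

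\noindent\textbf{Case 1: $1\le\epsilon\le p$.} Choose
\[
m_0=\min\{n,\lfloor p/\epsilon\rfloor\},\qquad
k=\min\Big\{m_0,\ 1+\Big\lfloor\frac{\log(1/\delta)}{4\epsilon}\Big\rfloor\Big\},\qquad
b=\lfloor m_0/k\rfloor,\qquad m=bk,
\]
with $k=m_0$ if $\delta=0$. Then $m_0/2\le m\le m_0$, and Lemma \ref{lem:info}(a) applies. We have $\delta_k\le1/2$, by hypothesis if $k=1$ and by $\delta_k\le k^{-2}$ otherwise. Since $bk\epsilon\le p$, Lemmas \ref{lem:rep} and \ref{lem:recon} give
\[
\Err(m,\epsilon,\delta)\ge\Err(b,k\epsilon,\delta_k)\gtrsim1/(Nb).
\]
The term $1/(Nb)$ in Lemma \ref{lem:vt} can therefore be dropped at the cost of a constant. Lemma \ref{lem:rep} with $r=1$ now yields
\begin{align}
\Err(n,\epsilon,\delta)\gtrsim\frac{m^2}{n^2}\min\Big\{1,\ \frac1{Nm\delta},\ \frac{pk}{Nm^2\epsilon}\Big\}. \label{eq:three}
\end{align}
For $\epsilon\ge1$ we have $\lambda\le3\epsilon+\log(1/\delta)$, so $k\epsilon\gtrsim\min\{\lambda,1+n\epsilon,p\}$. This means that $pk/(n^2\epsilon)\gtrsim\min\{V_1,V_3,V_4\}$. If $m_0=n$, then $m\asymp n$ and \eqref{eq:three} gives \eqref{eq:goal}. Otherwise $m\ge p/(4\epsilon)$, so the third entry of the minimum is at most $4k/(Nm)$. Since $k\le m$ and $k\delta\le\delta_k\le1$, it is at most four times each of the other two entries. Thus $\Err(n,\epsilon,\delta)\gtrsim pk/(Nn^2\epsilon)\gtrsim V/N$.

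\noindent\textbf{Case 2: $\delta\le\epsilon<1$.} Let $r=\max\{1,\lfloor1/(4\epsilon)\rfloor\}$. Then $1/8\le r\epsilon\le1$, and $r\epsilon\le1/4$ if $r\ge2$. It follows that $r\delta\le\delta_r\le2r\delta$ and $\delta_r\le1/2$.

If $n\ge r$, put $m=\lfloor n/r\rfloor$. Lemma \ref{lem:rep} gives $\Err(n,\epsilon,\delta)\ge\frac14\Err(m,1,\delta_r)$. Here $m\asymp n\epsilon$ and $\delta_r\asymp\delta/\epsilon$. Each $V_l$ thus changes by at most a constant factor when $(n,\epsilon,\delta)$ is replaced by $(m,1,\delta_r)$, and Case 1 gives \eqref{eq:goal}.

If $n<r$, then $n\epsilon\le1/4$ and $\delta_n\le2n\delta\le1/2$. Apply Lemma \ref{lem:rep}, and then Lemmas \ref{lem:recon}, \ref{lem:vt} and \ref{lem:info}(b) with $b=k=1$, to get
\[
\Err(n,\epsilon,\delta)\ge\Err(1,n\epsilon,2n\delta)\gtrsim\min\Big\{1,\ \frac1{Nn\delta},\ \frac p{Nn^2\epsilon^2}\Big\}.
\]
This gives \eqref{eq:goal}, because $V_3\le2p/(n\epsilon)^2$.

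\noindent\textbf{Case 3: $\epsilon<\delta$.} By monotonicity and Case 2,
\[
\Err(n,\epsilon,\delta)\ge\Err(n,\delta,\delta)\gtrsim\min\Big\{1,\ \frac1{Nn\delta},\ \frac p{Nn^2\delta^2}\Big\}.
\]
Here $\lambda\le2$, so $V_1\le2p/(n\delta)^2$, and \eqref{eq:goal} follows. \hfill$\square$

\section{Distributed Mean Estimation}
\label{sec:mean}

We illustrate the results analytically on the test problem of \cite{SKD19}, here with records in the unit ball. Since $\kappa=1$, Theorems \ref{thm:conv}--\ref{thm:lower} give
\[
\Err(n,\epsilon,\delta)\asymp\min\{1,V/N\}\qquad\text{for all }N,n,p\ge1,\quad0<\epsilon\le p,\quad0\le\delta\le1/2.
\]

Under pure privacy there are three regimes:
\[
V\asymp\begin{cases}p/(n\epsilon)^2,&n\epsilon\le1,\\ p/(n\epsilon),&1\le n\epsilon\le p,\\ p^2/(n\epsilon)^2,&n\epsilon\ge p.\end{cases}
\]
For $\epsilon\le1$ the middle regime is absent from both classical models. It degenerates when $n=1$, and the error is of order one throughout it when $N=1$.

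For $0<\delta\le\epsilon$, the Gaussian term $V_1$ is the smallest exactly when $\lambda\le\min\{p,\ 1+n\epsilon,\ n\epsilon^2/(p\delta)\}$. In this range the factor $\log(e+\epsilon/\delta)$ is necessary, however the nodes interact. When $\lambda$ is much larger than this minimum, one of the other three mechanisms has a smaller error bound.

\section{Conclusion}
\label{sec:conclusion}

We proved a lower bound for private distributed optimization that holds for arbitrary interaction, and matched it with decentralized algorithms. The optimal error has the order $(G/\mu)^2\min\{1,V/N\}$ whenever $\kappa\le N$ or $p\ge\min\{n\epsilon,\lambda\}$. When both conditions fail, our bounds differ by a factor of order at most $\min\{\sqrt{\kappa/N},\ \lambda/p,\ n\epsilon/p\}$, and we do not know which of them is tight. We also have no matching lower bound for $\epsilon>p$, and we do not claim that the number of communication rounds is optimal.

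\appendix

\begin{proof}[Proof of Lemma \ref{lem:budget}]
The $l$-th factorial moment of $J$ is at most $M^l$. Since $M\ge1$, the first four moments of $J$ are at most $M$, $2M^2$, $5M^3$ and $15M^4$. Hence
\[
M^2\,\E\,\tau_M(J)^{-2}\le\E\big[(M+J)^2(2M+J)^2\big]=\E\big[4M^4+12M^3J+13M^2J^2+6MJ^3+J^4\big]\le87M^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cons}]
The projection is non-expansive, so it suffices to bound the vectors $z_i(t)-\bar z(t)$. They vanish for $t=1$. Let $\mathbf q(s)$ stack the vectors $x_i(s)-x_0-\nabla f_i(x_i(s))/\mu$, and let $\mathbf e(s)$ and $\mathbf z(s)$ stack the $e_i(s)$ and the $z_i(s)$. The matrix $\widetilde W=(W-\frac1N\one\one^\top)\otimes I$ has norm $\beta$ and annihilates $\one\otimes x_0$. Unrolling the iteration gives
\[
\mathbf z(t+1)-\one\otimes\bar z(t+1)=\sum_{s=1}^t\frac{a_s}{A_t}\,\widetilde W^{\,t+1-s}\big(\mathbf q(s)-\mathbf e(s)/\mu\big).
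\]
We have $a_s/A_t\le\eta_t$ and $\|\mathbf q(s)\|\le3\sqrt NG/\mu$. The terms containing $\mathbf e(s)$ are martingale differences in $s$, so they are orthogonal in $L^2$. Also $\E\|\mathbf e(s)\|^2\le NTG^2\sigma^2$. The $L^2$ norm of the sum is therefore at most
\[
\eta_t\sqrt N\,\frac G\mu\Big(\frac3{1-\beta}+\frac{\sigma\sqrt T}{\sqrt{1-\beta^2}}\Big)\le\sqrt N\,\frac{3T\rho}{t+2}\cdot\frac G\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
The map $x\mapsto x-\nabla f_i(x)/\bar L$ is $(1-\mu/\bar L)$-Lipschitz on $\X$. For twice differentiable $f_i$ this follows from $\mu I\preceq\nabla^2f_i\preceq\bar LI$, and the general case follows by mollification. Composing with $\Proj$ shows that $T_i(y):=y-F_i(y)/\bar L$ is $(1-\mu/\bar L)$-Lipschitz on $\mathbb R^p$. Expanding $\|T_i(y)-T_i(y')\|^2\le(1-\mu/\bar L)\|y-y'\|^2$ gives \eqref{eq:coco}.

The equation for $\tilde y$ reads $\tilde y=(z+KT_i(\tilde y))/(1+K)$. The right side is a contraction, so there is a unique solution. Let primes refer to a neighboring database. Then $\|F_i(y)-F_i'(y)\|\le2G/n$ for all $y$, and by \eqref{eq:coco}
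\[
\|\tilde y-\tilde y'\|^2=-\gamma\langle F_i(\tilde y)-F_i'(\tilde y'),\tilde y-\tilde y'\rangle
\le-\gamma\langle F_i(\tilde y')-F_i'(\tilde y'),\tilde y-\tilde y'\rangle\le\frac{2\gamma G}n\|\tilde y-\tilde y'\|.
\]
Thus $F_i(\tilde y)=(z-\tilde y)/\gamma$ has sensitivity $2G/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Each node copies each of its $m$ records $r$ times and appends $n-rm$ zero records. The nodes run a protocol for $n$ records and multiply its output by $n/(rm)$. This estimates the original mean, and it is $(r\epsilon,\delta_r)$-DP by \eqref{eq:group}.
\end{proof}

The remaining proofs use two facts about a protocol run on random data. In both, the records of node $i$ are functions of a common variable $\theta$, possibly constant, and of latent variables that belong to node $i$. All these variables are independent.

\emph{Conditional independence.} Given $(Z,\theta)$, the latent variables of different nodes are independent. To see this, attach to each node its private string. Given $\theta$ and the public string, the joint law over the nodes is a product. Given also the transcript so far, the next message is a function of one factor, and conditioning on it changes only that factor. The claim follows by induction on the messages.

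\emph{Resampling.} Let a latent variable $u$ affect at most $r$ records. Let $Z'$ be the transcript obtained when $u$ is replaced by an independent copy. Then $u$ is independent of $(Z',\theta)$, and for every measurable $A$
\begin{align}
\PP[(u,\theta,Z)\in A]\le e^{r\epsilon}\,\PP[(u,\theta,Z')\in A]+\delta_r. \label{eq:resample}
\end{align}
This follows by applying group privacy with $\theta$, the latent variables and the copy fixed, and then averaging.

\begin{proof}[Proof of Lemma \ref{lem:recon}]
Let $q=\lfloor p/m\rfloor$, so that $q\ge\max\{1,\epsilon/2\}$. Choose $m$ orthogonal subspaces of dimension $q$. Let the $d_{ij}$ be independent, with $d_{ij}$ uniform in the unit ball of the $j$-th subspace. Put $\hat d_{ij}=\E[d_{ij}\mid Z]$. The errors $d_{ij}-\hat d_{ij}$ are orthogonal in $L^2$. For different $j$ they lie in orthogonal subspaces, and for different $i$ they are independent and centered given $Z$. Every estimator of $\bar d$ therefore has mean-squared error at least
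\[
\E\big\|\bar d-\E[\bar d\mid Z]\big\|^2=\frac1{N^2m^2}\sum_{i,j}\E\|d_{ij}-\hat d_{ij}\|^2.
\]
Let $r_0=1/(4e^2)$. A fixed ball of radius $r_0$ contains $d_{ij}$ with probability at most $r_0^q$. By \eqref{eq:resample},
\[
\PP\big[\|d_{ij}-\hat d_{ij}\|\le r_0\big]\le e^\epsilon r_0^q+\delta\le(e^2r_0)^q+\tfrac12\le\tfrac34.
\]
Each of the $Nm$ terms of the sum is thus at least $r_0^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vt}]
Let $\hat d$ be the output of a private protocol. We may assume that it lies in the unit ball. Put $U=\sum_{i,a}u_{ia}$ and $\psi=\E[d_{111}\mid\theta]$. The Gaussian vector $\theta-U$ is uncorrelated with every $X_{iaj}$. It is therefore independent of the database and of $\hat d$, and $\E\langle\hat d,\theta-U\rangle=0$. Since $\E[\theta\mid X_{111}]=X_{111}/3$,
\[
\E\langle\psi,\theta-U\rangle=\E\langle d_{111},\theta\rangle=\tfrac13\,\E\langle d_{111},X_{111}\rangle=\sqrt{2p/(3\pi)}.
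\]
Subtracting the two identities and conditioning on $(Z,\theta)$ gives
\[
\sqrt{2p/(3\pi)}=\E\Big\langle\psi-\hat d,\ \theta-\sum_iv_i\Big\rangle.
\]
The vectors $\theta,v_1,\dots,v_N$ are orthogonal in $L^2$. Indeed $\E\langle\theta,v_i\rangle=\E\langle\theta,\sum_au_{ia}\rangle=0$, and for $i\ne i'$ conditional independence gives $\E\langle v_i,v_{i'}\rangle=\E\langle\sum_au_{ia},\sum_au_{i'a}\rangle=0$. By the Cauchy--Schwarz inequality,
\[
\frac{2p}{3\pi(p+N\mathcal I)}\le\E\|\hat d-\psi\|^2\le2\,\E\|\hat d-\bar d\|^2+2\,\E\|\bar d-\psi\|^2.
\]
Given $\theta$, the $Nb$ group means are independent, have mean $\psi$ and have norm at most one. So $\E\|\bar d-\psi\|^2\le1/(Nb)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}(a)]
Since $k\le e^{k-1}$ and $\epsilon\ge1$, we have $k^2\delta_k=k^3e^{(k-1)\epsilon}\delta\le e^{4(k-1)\epsilon}\delta\le1$. This is the first claim.

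Fix the node and drop the index $i$. Let $w=v/\|v\|$, or a fixed unit vector if $v=0$. It is a function of $(Z,\theta)$. Put
\[
Y_a=\langle w,u_a\rangle,\qquad Y_{aj}=\langle w,\xi_{aj}\rangle.
\]
Then $\E\|v\|^2=\E\langle v,\sum_au_a\rangle=\E[\|v\|\sum_aY_a]$, and hence
\begin{align}
\|v\|_{L^2}\le\Big\|\sum_aY_a\Big\|_{L^2}. \label{eq:dual}
\end{align}

\emph{Exceptional events.} Let $\Gamma$ be the standard Gaussian measure on $\mathbb R$. Suppose that the law $P$ of a real variable $Y$ satisfies $P(A)\le e^\alpha\Gamma(A)+\delta'$ for all Borel $A$, where $\alpha\ge1$. Let $A_+$ be the positive set in a Hahn decomposition of $P-2e^\alpha\Gamma$, and let $B=\{Y\in A_+\}$. Then $P(A_+)\le P(A_+)/2+\delta'$, so $\PP[B]\le2\delta'$. Outside $A_+$ we have $P\le2e^\alpha\Gamma$, so $\PP[|Y|\one_{B^c}>t]\le\min\{1,4e^{\alpha-t^2/2}\}$. Integrating this tail gives $\|Y\one_{B^c}\|_{L^4}\lesssim\sqrt\alpha$.

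The variable $u_a$ affects $k$ records, and $\xi_{aj}$ affects one. The inner product of a standard Gaussian vector with an independent unit vector has law $\Gamma$. By \eqref{eq:resample}, the previous paragraph applies to $Y_a$ with $(\alpha,\delta')=(k\epsilon,\delta_k)$ and to $Y_{aj}$ with $(\alpha,\delta')=(\epsilon,\delta)$. We obtain events $B_a$ and $B_{aj}$ with
\begin{align}
\PP[B_a]\le2k^{-2},\qquad\|Y_a\one_{B_a^c}\|_{L^4}\lesssim\sqrt{k\epsilon},\qquad
\PP[B_{aj}]\le2\delta,\qquad\|Y_{aj}\one_{B_{aj}^c}\|_{L^4}\lesssim\sqrt\epsilon. \label{eq:events}
\end{align}

\emph{From groups to records.} The Gaussian vector $u_a-\sum_j\xi_{aj}$ has covariance $(k+1)I$. It is uncorrelated with $\theta$ and with all the vectors $X$ in \eqref{eq:prior}, so it is independent of $(Z,\theta)$. Consequently $R_a:=Y_a-\sum_jY_{aj}$ has law $\mathcal N(0,k+1)$. Using this representation of $Y_a$ on the event $B_a$, we write
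\begin{align}
\sum_aY_a=\sum_aY_a\one_{B_a^c}+\sum_a\one_{B_a}\Big(R_a+\sum_jY_{aj}\one_{B_{aj}^c}\Big)+\sum_{a,j}Y_{aj}\one_{B_a\cap B_{aj}}. \label{eq:split}
\end{align}
By \eqref{eq:events}, the first sum on the right has $L^2$ norm $\lesssim b\sqrt{k\epsilon}$. By H\"older's inequality and \eqref{eq:events}, each term of the second sum has $L^2$ norm at most
\[
\PP[B_a]^{1/4}\Big(\|R_a\|_{L^4}+\sum_j\|Y_{aj}\one_{B_{aj}^c}\|_{L^4}\Big)\lesssim k^{-1/2}\big(\sqrt k+k\sqrt\epsilon\big)\lesssim\sqrt{k\epsilon}.
\]

For the third sum, let $Q=\sum_{a,j}\one_{B_{aj}}$, so that $Q\le m$ and $\E Q\le2m\delta$. Let $\Xi$ be the $m\times p$ matrix with rows $\xi_{aj}$. By the Cauchy--Schwarz inequality, the third sum has absolute value at most $\sqrt Q\,\|\Xi w\|\le\sqrt Q\,\|\Xi\|$. A standard Gaussian matrix satisfies $\PP[\|\Xi\|>\sqrt p+\sqrt m+t]\le e^{-t^2/2}$ for $t\ge0$ \cite{DS01}. Hence $\|\Xi\|\le\sqrt p+\sqrt m+\chi$ for some $\chi\ge0$ with $\E\chi^2\le2$. Without any independence between $Q$ and $\Xi$, we get
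\[
\big\|\sqrt Q\,\|\Xi\|\big\|_{L^2}\le\sqrt{2m\delta}\,(\sqrt p+\sqrt m)+\sqrt{2m}\lesssim\sqrt{m\delta p}+b\sqrt{k\epsilon}.
\]
The last step uses $m\sqrt\delta\le m\sqrt{\delta_k}\le b$ and $\sqrt m\le b\sqrt k$. Inserting the three bounds in \eqref{eq:dual} gives
$\E\|v\|^2\lesssim b^2k\epsilon+m\delta p=m^2\epsilon/k+m\delta p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}(b)]
Condition on $\theta$ throughout, and write $u=u_{i1}$. Let $P_u$ be the law of $Z$ given $u$, and let $P=\E_uP_u$, where $\E_u$ integrates over the standard Gaussian $u$. Both are mixtures, with positive weights, of the finitely many laws of $Z$ given the record of node $i$. Any two of these laws satisfy the privacy inequality. So $P_u$ and $P$ satisfy it in both directions, and the density $r(u,z)=\frac{dP_u}{dP}(z)$ exists. Write
\[
r-1=r_0+r_+-r_-,\qquad r_+=(r-e^\epsilon)_+,\qquad r_-=(e^{-\epsilon}-r)_+,\qquad|r_0|\le e^\epsilon-1.
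\]
The privacy inequalities on the sets $\{r>e^\epsilon\}$ and $\{r<e^{-\epsilon}\}$ give $\int r_\pm(u,z)\,dP(z)\le\delta$ for every $u$.

By Bayes' rule, $v_i=\E_u[ru]=\E_u[(r-1)u]$. Taking inner products with unit vectors shows that $\|\E_u[r_0u]\|\le e^\epsilon-1$. Since $\E_ur_\pm\le1$, the Cauchy--Schwarz inequality gives $\|\E_u[r_\pm u]\|^2\le\E_u[r_\pm\|u\|^2]$. The integral of the right side with respect to $P$ is at most $\delta p$. Therefore $\|v_i\|_{L^2}\le e^\epsilon-1+2\sqrt{\delta p}$, and $e^\epsilon-1\le2\epsilon$ for $\epsilon\le1$.
\end{proof}

\end{document}
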